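# Sharp finite-time feasibility of state augmented multi-agent assignment with exact policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agorio et al. (2024) coordinate $N$ agents over $M$ zones through Lagrange multipliers, and give an asymptotic feasibility guarantee when the thresholds add up to at most $N-1$. We determine how far this guarantee can be improved in finite time. Suppose that the agents share the multipliers, start them at a common value, and occupy the $N$ zones with the largest ones throughout each rollout. At load $\rho<1$, no multiplier rises by more than $\ln\frac1{1-\rho}+5$ step sizes, for any number of agents and zones. We construct constant thresholds that match this bound up to an additive constant, when the initial value is zero or at least one step size. Under the hypothesis of Agorio et al., the worst coverage deficit is thus $\ln N+O(1)$ rollouts. With bounded travel times, the upper bound persists up to a constant factor, provided the thresholds fit in the time left after travel and the load is measured against that time.

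**Keywords:** Constrained reinforcement learning, multi-agent assignment, finite-time feasibility, cup games.

## 1. Introduction

State augmentation solves constrained reinforcement learning problems by making the Lagrange multipliers an input of the policy (Calvo-Fullana et al., 2021). Agorio et al. (2024) apply it to a team of $N$ agents that must occupy each of $M$ zones for a prescribed fraction $c_m$ of the time. Their Theorem 1 states that these requirements are met in the limit when $c_{\max}<1$, $\|c\|_1\le N-1$, and the errors are small compared with $(1-c_{\max})/\sqrt M$. The extension to stochastic graphs is also asymptotic (Agorio et al., 2025). Neither theorem says how far a zone can fall behind along the way.

With exact policies, the team attends the $N$ zones with the largest multipliers. Up to the order of filling and projection, this is the greedy rule of the fixed-rate multi-processor cup game, whose known bounds grow with $M$. For one processor the backlog is $\Theta(\log M)$, even with fixed rates (Adler et al., 2003; see Jasińska et al., 2026, for a recent account). Gail et al. (1993) give a related rate-dependent bound for one server. For several processors, Bender et al. (2019) prove $O(\log M/(1-\rho))$ at load $\rho$ with slightly enlarged service, and W. Kuszmaul (2020) proves $O(\log M)$ without augmentation. Constant bounds are known for one processor if a visit resets the backlog to zero (Bilò et al., 2022; J. Kuszmaul, 2022), which the dual update does not do.

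We show that, for constant thresholds and exact policies, the worst case is governed by the load and equals $\ln\frac1{1-\rho}+O(1)$. The additive constant is absolute, and the upper bound allows thresholds equal to one. We know of no earlier bound for this rule that is independent of $M$ at every load below capacity. In particular, the spare agent in the condition $\|c\|_1\le N-1$ removes all dependence on the number of zones and leaves a deficit of $\ln N+O(1)$ rollouts.

The lower bound stacks groups of zones that come due on different time scales. It needs no noise, training error or disagreement, so better training or faster gossip cannot remove it. The upper bound looks back over a busy period, as in Liu and Layland (1973), but measures the period against a sloped line chosen by a Legendre transform. We combine this with the invariants on sums of largest entries of Dietz and Sleator (1987) and the record-setting steps of W. Kuszmaul (2020).

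## 2. Problem formulation

There are $N$ agents and $M>N$ disjoint zones. The reward $r_m(t)$ is one if some agent is in zone $m$ at time $t$, and zero otherwise. Given thresholds $c\in[0,1]^M$, the team must achieve $\liminf_T\frac1T\sum_{t<T}r_m(t)\ge c_m$ for all $m$. We assume $\|c\|_1<N$ and write

$$s=N-\|c\|_1,\qquad \rho=\frac{\|c\|_1}{N},\qquad \Lambda=\ln\frac Ns=\ln\frac1{1-\rho}.$$

Time is divided into rollouts of $T_0$ steps. With step size $\eta>0$ and $a\ge0$, the multipliers follow

$$\lambda_m^{k+1}=\Big[\lambda_m^k+\frac\eta{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}\big(c_m-r_m(t)\big)\Big]_+,\qquad \lambda_m^0=a\eta. \tag{1}$$

We study the *overshoot* $H=\sup_{k,m}(\lambda_m^k-\lambda_m^0)/\eta$. Dropping the projection in (1), summing, and allowing for one incomplete rollout gives

$$\frac1T\sum_{t<T}r_m(t)\ge c_m-(H+1)\frac{T_0}{T}\qquad\text{for all }m\text{ and }T\ge1. \tag{2}$$

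When $a=0$, unrolling (1) shows that $T_0H$ is exactly the supremum of the deficit $\sum_t(c_m-r_m(t))$ over all zones and all windows of consecutive rollouts.

**Example 1.** Take $M=NQ$ zones with common threshold $\rho/Q$. If each agent attends one zone per rollout, some zone waits $Q-1$ rollouts and falls behind by $\rho(1-1/Q)$ rollouts. The question is how many such waits can accumulate when the thresholds differ.

## 3. State augmented dual dynamics

Let $J_k$ be a set of $N$ zones with the largest entries of $\lambda^k$, with ties broken arbitrarily. We say that these zones are *served* in rollout $k$. Stationing one agent in each of them maximizes the Lagrangian.

**Assumption 1 (Exact rollouts).** The zones of $J_k$ are occupied throughout rollout $k$.

Under this assumption, $x^k=\lambda^k/\eta$ satisfies

$$x^{k+1}=\big[x^k+c-\mathbf 1_{J_k}\big]_+,\qquad x^0=a\mathbf 1. \tag{3}$$

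Algorithm 1 of Agorio et al. (2024) reduces to (3) when the graph is complete, the policies are these maximizers, and an action moves an agent to the chosen zone before the reward is collected. The representation and truncation errors then vanish. Their remaining error condition asks only for a small $\eta$, which does not appear in (3).

**Theorem 1.** *Under Assumption 1, $x_m^k\le\max\{a,1\}+\Lambda+4$ for all $k$ and $m$. Hence $H\le\Lambda+5$, and $H\le\Lambda+4$ if $a\ge1$.*

**Theorem 2.** *Fix $N\ge1$ and $0<s<N$. Under Assumption 1, the following hold for every way of breaking ties.*

*(i) Let $a\ge1$. For all integers $L\ge1$ and $Q\ge2$, there are thresholds with $\|c\|_1=N-s$, $c_{\max}\le1/Q$ and $M\le2NQ^L$ such that, for some $m$ and some multiple $T$ of $T_0$,*

$$\sum_{t<T}\big(c_m-r_m(t)\big)\ge T_0\Big(\Lambda-\frac{\Lambda^2}{2L}-\frac{9L}{Q}\Big).$$

*(ii) Let $a=0$ and $\Lambda>2$. There are thresholds with $\|c\|_1=N-s$ and arbitrarily small $c_{\max}$ such that $H>\Lambda-1$.*

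Take $s=1$ in part (i), and let $Q$ and then $L$ tend to infinity. Together with (2) and Theorem 1, this gives the finite-time form of the original guarantee.

**Corollary 1.** *Let Assumption 1 hold with $N\ge2$ and $a\ge1$. Let $C_N$ be the least constant such that*

$$\frac1T\sum_{t<T}r_m(t)\ge c_m-C_N\frac{T_0}T$$

*for all $M,m,T$ and all thresholds with $c_{\max}<1$ and $\|c\|_1\le N-1$. Then $\ln N\le C_N\le\ln N+5$.*

Polynomially many zones suffice to approach this value. For fixed $0<\epsilon\le1/2$, the choices $L=\lceil\epsilon^{-1}\ln N\rceil$ and $Q=\lceil36/\epsilon^2\rceil$ give a deficit of at least $(1-\epsilon)T_0\ln N$ with $M\le N^{O_\epsilon(1)}$.

The logarithm is a cost of the dual dynamics. For any thresholds with $c_{\max}\le1$ and $\|c\|_1\le N$, some schedule keeps every deficit from time zero at most $T_0$ at all rollout boundaries. Baruah et al. (1996) prove this for rational thresholds, and the general case follows by compactness.

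We next allow the agents time to move.

**Assumption 2 (Bounded travel time).** For some $D<T_0$, the zones of $J_k$ are occupied during the last $T_0-D$ steps of rollout $k$. The rewards in the first $D$ steps are arbitrary.

**Theorem 3.** *Let Assumption 2 hold and put $\alpha=1-D/T_0$. If $c_{\max}\le\alpha$ and $\|c\|_1<\alpha N$, then on every trajectory*

$$H\le5\ln\frac{\alpha N}{\alpha N-\|c\|_1}+11.$$

*In particular, $H\le5\ln(2N)+11$ if $c_{\max}\le\alpha$, $\|c\|_1\le N-1$ and $T_0\ge2ND$.*

**Remark.** Both assumptions use a common multiplier. A small change to the gossip protocol provides one on any connected graph of diameter $d<T_0-D$. The rewards of the first $D+1$ steps reach every agent before the rollout ends. The remaining rewards repeat the last of these, so each agent can fill them in and evaluate (1) exactly. Our upper bounds do not cover disagreeing copies of the multipliers, or trained policies that select suboptimal zones.

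## 4. Convergence analysis

In this section the zones are ordered so that $c_1\ge\dots\ge c_M$. Write $\bar a=\max\{a,1\}$, let $\theta_k$ be the $N$-th largest entry of $x^k$, and let $\Sigma_K(x)$ be the sum of the $K$ largest entries of $x$. Served zones have $x_m^k\ge\theta_k$, and unserved zones have $x_m^k\le\theta_k$. The projection in (3) is inactive whenever $\theta_k\ge1$.

We first show that the multipliers remain almost sorted by threshold.

**Lemma 1.** *Under (3), $c_j\le c_m$ implies $x_j^k\le x_m^k+1$ for all $k$.*

*Proof.* The claim holds at $k=0$. If $x_j^k\le x_m^k$, the difference $x_j-x_m$ is at most one after the unprojected update. If $x_j^k>x_m^k$, then $j$ is served whenever $m$ is, so the unprojected difference does not increase. The projection preserves the bound because $[u]_+-[v]_+\le[u-v]_+$. ∎

Define $\Delta=N-\sum_{m\le N}c_m\in[s,N]$. We obtain $\Lambda$ as the sum of $\ln(\Delta/s)$ and $\ln(N/\Delta)$. The next lemma gives the first term and eliminates $M$.

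**Lemma 2.** *Under (3), let $N\le K\le M$ and suppose that $\Sigma_K(x^{t+1})>\Sigma_K(x^k)$ for all $k\le t$. Then the $K$-th largest entry of $x^{t+1}$ is at most $B=\bar a+1+\ln(\Delta/s)$.*

*Proof.* Let $U$ index the $K$ largest entries of $x^{t+1}$, and suppose that they all exceed $B$. Define

$$F(\sigma)=s+\sum_{m>K}\min\{c_m,\sigma\},\qquad f(\tau)=\bar a+\max_{\sigma\ge0}\Big\{\ln\frac{F(\sigma)}s-\sigma\tau\Big\}.$$

Since $F(0)=s$ and $F\le\Delta$, we have $\bar a\le f(\tau)\le B-1$ for $\tau\ge0$.

*Choice of the window.* Entries grow by at most one per rollout, so $x_m^t>B-1$ on $U$. As $K\ge N$, this gives $\theta_t>f(0)$. Also $\theta_0=a\le f(t)$. There is thus a least $\tau\in\{1,\dots,t\}$ with $\theta_{t-\tau}\le f(\tau)$. Put $k_0=t-\tau$ and $h=f(\tau)$, and let $\sigma$ attain the maximum in $f(\tau)$. The right derivative at $\sigma$ is nonpositive, that is,

$$\nu:=\#\{m>K:c_m>\sigma\}\le\tau F(\sigma). \tag{4}$$

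The line $\ell_k=h+\sigma(k-k_0)$ equals $\bar a+\ln(F(\sigma)/s)-\sigma(t-k)$, so $\ell_k\le f(t-k)$. By the minimality of $\tau$,

$$\theta_k>\ell_k\ge1\qquad\text{for }k_0<k\le t. \tag{5}$$

*Start of the window.* One of the zones $1,\dots,N$ has an entry of at most $\theta_{k_0}\le h$ at time $k_0$. By Lemma 1, every $m>N$ has $x_m^{k_0}\le h+1$. If $x_m^{k_0}>h$, then $m$ is served. Hence

$$x_m^{k_0+1}\le h+c_m\qquad\text{for }m>N. \tag{6}$$

*End of the window.* Let $n$ be the largest index such that $x_n^k>\ell_k$ for some $k\in(k_0,t]$. The set $\{1,\dots,n\}$ contains $U$, so $n\ge K$. By (5), it also contains every zone served in rollouts $k_0+1,\dots,t$.

Suppose that $n>K$. Then (6) gives $x_n^k\le h+c_n(k-k_0)$, so $c_n>\sigma$. Consequently $c_m>\sigma$ for all $m\le n$, and $n-K\le\nu$. At a time when $x_n^k>\ell_k$, Lemma 1 gives $x_m^k>\ell_k-1$ for all $m\le n$. This inequality implies

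$$x_m^{k+1}>\ell_k-1+c_m\ge\ell_{k+1}-1,$$

directly if $m$ is unserved, and by (5) if it is served. Iterating up to time $t$,

$$x_m^{t+1}>h+\sigma\tau-1+c_m\qquad\text{for }m\le n. \tag{7}$$

*Balance.* Let $R=\sum_{K<m\le n}c_m$. The $n-K$ zones of $\{1,\dots,n\}\setminus U$ have total threshold at least $R$. So (6) and (7) give

$$\sum_{m\le n}x_m^{k_0+1}\le\Sigma_K(x^{k_0+1})+(n-K)h+R,$$

$$\sum_{m\le n}x_m^{t+1}\ge\Sigma_K(x^{t+1})+(n-K)(h+\sigma\tau-1)+R.$$

These two inequalities and $n-K\le\nu$ also hold trivially when $n=K$.

In each of the $\tau$ rollouts $k_0+1,\dots,t$, all $N$ services go to $\{1,\dots,n\}$ and the projection is inactive. The sum over this set therefore decreases by exactly $N-\sum_{m\le n}c_m=s+\sum_{m>n}c_m$ per rollout. Since $\Sigma_K(x^{t+1})>\Sigma_K(x^{k_0+1})$, we conclude that

$$\tau\Big(s+(n-K)\sigma+\sum_{m>n}c_m\Big)<n-K\le\nu.$$

The expression in parentheses is at least $F(\sigma)$, which contradicts (4). ∎

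To control sums of fewer than $N$ entries, we use an averaging step and an elementary inequality.

**Lemma 3.** *Suppose that $x^{t+1}\le[x^t+c-\mathbf 1_{J_t}]_+$. Let $z^k=x^k-b\mathbf 1$ for a constant $b$, and suppose that $\Sigma_K(z^t)\le\psi(K)$ for $0\le K\le M$. Let $U$ be a set on which $x^{t+1}>0$, with $\sum_{m\in U}z_m^{t+1}>\psi(|U|)$. Put*

$$p=|J_t\setminus U|,\qquad q=|U\setminus J_t|,\qquad \xi=\sum_{m\in U}c_m-(N-p).$$

*Then $0<\xi\le\min\{q,p-s\}$, and*

$$\psi(|U|)<\frac{p\,\psi(N-p)+q\,\psi(N+q)}{p+q}+\xi. \tag{8}$$

*Proof.* Positivity on $U$ gives $\sum_Uz^{t+1}\le\sum_Uz^t+\xi$, so $\xi>0$. The upper bounds on $\xi$ follow from $\sum_Uc_m\le\min\{|U|,N-s\}$ and $|U|=N-p+q$. Each entry of $z^t$ in $U\setminus J_t$ is at most each entry in $J_t\setminus U$. Therefore

$$\sum_Uz^t\le\frac p{p+q}\sum_{U\cap J_t}z^t+\frac q{p+q}\sum_{U\cup J_t}z^t.$$

The two sets on the right have sizes $N-p$ and $N+q$. ∎

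**Lemma 4.** *For $\delta>0$, let $y(u)=2+\ln(\max\{u,\delta\}/\delta)$ and $\varphi_\delta(u)=u\,y(u)$. For integers $u\ge1$ and $0\le v\le u$,*

$$\frac{u\,\varphi_\delta(u)}{u+v}\ge\varphi_\delta(u-v)+\min\{v,u-\delta\},\qquad 0\le\varphi_\delta(u)-\varphi_\delta(u-1)\le y(u)+1.$$

*Proof.* Put $i=u-v$ and $j=\max\{i,\delta\}$, so that the minimum equals $u-j$. Since $u^2/(u+v)=i+v^2/(u+v)$,

$$\frac{u\,\varphi_\delta(u)}{u+v}-\varphi_\delta(i)=i\big(y(u)-y(i)\big)+\frac{y(u)v^2}{u+v}\ge0.$$

This settles the case $u\le j$. If $u>j$, the first term is $i\ln(u/j)\ge i(u-j)/u$, and the second is at least $v^2/u\ge v(u-j)/u$. Their sum is at least $u-j$. The bounds on the increment follow from $0\le(u-1)(y(u)-y(u-1))\le1$. ∎

**Proof of Theorem 1.** Take $B$ from Lemma 2, and let $z^k=x^k-B\mathbf 1$ and $\varphi=\varphi_\Delta$. Define

$$\psi(K)=\varphi(N)-\varphi([N-K]_+).$$

This function is nondecreasing, with $\psi(0)=0$. We claim that $\Sigma_K(z^k)\le\psi(K)$ for all $K$ and $k$. This holds at $k=0$.

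If the claim fails, take the first time $t+1$ at which it does, and the least $K$ at that time. Let $U$ index the $K$ largest entries of $z^{t+1}$. Each exceeds $\psi(K)-\psi(K-1)\ge0$, so $x^{t+1}>B$ on $U$. Moreover, $\Sigma_K(x^{t+1})$ exceeds all its earlier values. Lemma 2 therefore forces $K<N$.

Now apply Lemma 3, where $p-q=N-K>0$. Since $|U|<N$, we have $\sum_Uc_m\le N-\Delta$, and thus $\xi\le\min\{q,p-\Delta\}$. By (8) and Lemma 4,

$$\psi(K)<\varphi(N)-\frac{p\,\varphi(p)}{p+q}+\min\{q,p-\Delta\}\le\varphi(N)-\varphi(p-q)=\psi(K).$$

This contradiction proves the claim. Taking $K=1$ gives

$$x_m^k\le B+\psi(1)\le\Big(\bar a+1+\ln\frac\Delta s\Big)+\Big(3+\ln\frac N\Delta\Big)=\bar a+\Lambda+4.\qquad∎$$

## 5. Worst-case specifications

We use groups $G_1,\dots,G_L$ of decreasing size and increasing threshold. Let $u_i$ be the capacity left over by the groups after $G_i$, so that $G_i$ has total threshold $u_i-u_{i-1}$. If all zones of $G_i$ come due together, the last of them gains about $(u_i-u_{i-1})/u_i$ while waiting. Near the end of that wait, the faster group $G_{i+1}$ comes due at the raised level. The gains form a Riemann sum for $\int_s^N du/u=\Lambda$.

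**Proof of Theorem 2(i).** Put $u_i=se^{i\Lambda/L}$ for $0\le i\le L$. Let $G_i$ consist of $n_i=NQ^{L+1-i}$ zones with threshold $\gamma_i=(u_i-u_{i-1})/n_i$. Then $\|c\|_1=N-s$, $M\le2NQ^L$, $\gamma_i\le1/Q$ and $\gamma_{i+1}\ge Q\gamma_i$. Define

$$g=1-e^{-\Lambda/L}-\frac9Q,\qquad h_i=(i-1)g,\qquad z^k=x^k-a\mathbf 1.$$

Since $Lg\ge\Lambda-\Lambda^2/(2L)-9L/Q$, it suffices to exhibit a deficit of $T_0Lg$. This is trivial if $g\le0$, so assume $g>0$, and hence $Q\ge10$.

Call time $k$ *clean* if $\theta_l\ge a$ for all $l<k$. As $a\ge1$, no projection has acted before a clean time. Thus $z_m^k$ equals $kc_m$ minus the number of services of zone $m$, and $T_0z_m^k$ is its deficit.

Let $i$ be the largest index such that, at some clean time $k_0$, all zones of $G_i$ have $z_m^{k_0}\ge h_i$. The index $1$ qualifies, with $k_0=0$.

Consider a zone in $G_j$ with $j>i$. At every clean time, some member of $G_j$ has $z<h_j$, so Lemma 1 places this zone below $h_j+1$. At time $k_0$, Lemma 1 places it at or above $h_i-1$. From $k_0$ to any later clean time, the total increase over all these zones is therefore at most

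$$\sum_{j>i}n_j(j-i+2)\le\frac{4n_i}Q.$$

Their thresholds add up to $N-u_i$. If $k_0+\tau$ is clean, they have thus received at least $\tau(N-u_i)-4n_i/Q$ services since $k_0$. This leaves at most $\tau u_i+4n_i/Q$ services for $G_i$.

Let $\tau^*=\lfloor(1-5/Q)n_i/u_i\rfloor$. If $\tau\le\tau^*$ and $k_0+\tau$ is clean, at least $n_i/Q\ge N$ zones of $G_i$ have not been served since $k_0$. They satisfy

$$z_m^{k_0+\tau}\ge h_i+\gamma_i\tau\ge0, \tag{9}$$

so $k_0+\tau+1$ is clean as well. By induction, $k_0+\tau$ is clean and (9) holds for all $0\le\tau\le\tau^*$. Moreover,

$$\gamma_i\tau^*\ge(1-e^{-\Lambda/L})(1-5/Q)-\gamma_i\ge g+3/Q.$$

Suppose that $i<L$, and put $P=\lceil1/\gamma_{i+1}\rceil$. Then $\gamma_iP\le2/Q$, so $P<\tau^*$. For $\tau^*-P\le\tau\le\tau^*$, inequality (9) and Lemma 1 give

$$z_m^{k_0+\tau}-h_{i+1}\ge-1+1/Q\ge-1+\gamma_{i+1}\qquad\text{for all }m\in G_{i+1}.$$

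The left side is congruent to $(k_0+\tau)\gamma_{i+1}-h_{i+1}$ modulo one. Since $P\gamma_{i+1}\ge1$, this residue lies in $[0,\gamma_{i+1})$ for some $\tau$ in the range. A number with such a residue that is at least $-1+\gamma_{i+1}$ is nonnegative. Hence all of $G_{i+1}$ reaches $h_{i+1}$ at a clean time, contrary to the choice of $i$.

Therefore $i=L$, and (9) at $\tau^*$ gives a zone with $z_m\ge h_L+g=Lg$ at a clean time. ∎

From $a=0$, the projection can destroy the common phase of a group. The Appendix restores it by perturbing the thresholds.

## 6. Conclusion

With exact rollouts and shared multipliers started at a common value, either zero or at least $\eta$, the worst overshoot of state augmented assignment is $\ln\frac1{1-\rho}+O(1)$. In this setting, the guarantee of Agorio et al. (2024) improves to an error of $(\ln N+O(1))T_0/T$, uniformly in the number of zones and in $c_{\max}$. From a common initial value of at least $\eta$, only the additive constant can be improved further. The sharp leading constant under Assumption 2 and the effect of approximate policies remain open.

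## Appendix

**Proof of Theorem 2(ii).** *Construction.* Since $\Lambda>2$, we have $2s<N/3$. Put $u_0=s$ and $u_1=2s$, and write $g_i=1-u_{i-1}/u_i$. By approximating $\int_{2s}^{N/3}du/u=\Lambda-\ln6$, choose $u_1<\dots<u_L\le N/3$ with irrational increments and $\sum_{i=2}^Lg_i\ge\Lambda-1.9$. Fix $\epsilon>0$ with $\epsilon\le1/(50L)$ and $3\epsilon\le\min_ig_i$.

Let $G_{L+1}$ have $N(R+1)$ zones with common threshold $\gamma=(N-u_L)/(N(R+1))$, where $R\ge9$ is any integer. Then $\gamma R\ge3/5$. Put $P_{L+1}=0$.

We construct $G_L,\dots,G_1$ in this order. Choose the size $n_i$ of $G_i$ so large that, with $\gamma_i=(u_i-u_{i-1})/n_i$,

$$N+(\Lambda+5)\sum_{j>i}|G_j|\le\epsilon n_i,\qquad\gamma_i\max\{1,P_{i+1}\}\le\epsilon,$$

and $2\gamma_i$ is below every threshold already chosen.

All thresholds of $G_1$ equal $\gamma_1$. For $i\ge2$, give $G_i$ thresholds in $[(1-\epsilon)\gamma_i,(1+\epsilon)\gamma_i]$ that add up to $u_i-u_{i-1}$ and, together with $1$, are linearly independent over $\mathbb Q$. Almost every choice works, because the sum is irrational.

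By Kronecker's theorem, the nonnegative integer multiples of such a vector are dense in $(\mathbb R/\mathbb Z)^{n_i}$. Hence there is an integer $P_i$ such that repeated translation by it, from any starting point, enters every open cube of side $\epsilon$ within $P_i$ steps. This completes the construction, with $\|c\|_1=N-s$ and $c_{\max}\le1/(R+1)$.

Define $y_0=3/5$ and $y_i=y_{i-1}+g_i-5\epsilon$. Since $g_1=1/2$, we have $y_i\ge1$ for $i\ge1$, and $y_L\ge\Lambda-0.9$. We prove by induction on $i\le L$ that, at some time, all zones of $G_i$ have $x_m\ge y_{i-1}-\epsilon$.

*Base case.* At time $k$, at least $N$ zones of $G_{L+1}$ have gone unserved during the last $\min\{k,R\}$ rollouts. Thus $\theta_k\ge\gamma\min\{k,R\}$. The zones of $G_1$ have $x_m^k\le\gamma_1k$, so none is served while $1\le k<3/(5\gamma_1)$. At time $\lceil3/(5\gamma_1)\rceil$ they all have $x_m\ge3/5-\epsilon$.

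*Inductive step.* Suppose that the claim holds for $G_i$ at time $k_0$. By Theorem 1, $0\le x_m^k\le\Lambda+5$, so each zone $m$ receives at least $\tau c_m-(\Lambda+5)$ services in any $\tau$ consecutive rollouts. Applying this to the groups after $G_i$ leaves at most $\tau u_i+\epsilon n_i-N$ services for $G_i$.

At least $N$ zones of $G_i$ therefore remain unserved for $\tau^*=\lfloor(1-\epsilon)n_i/u_i\rfloor$ rollouts. We have $\gamma_i(\tau^*-P_{i+1})\ge g_i-3\epsilon\ge0$. For $\tau^*-P_{i+1}\le\tau\le\tau^*$, these zones satisfy

$$x_m^{k_0+\tau}\ge y_{i-1}-\epsilon+(1-\epsilon)(g_i-3\epsilon)\ge y_i.$$

If $i=L$, this gives $H\ge y_L>\Lambda-1$.

If $i<L$, then $\theta_{k_0+\tau}\ge y_i\ge1$ throughout this interval. The projection is inactive, so the entries of $G_{i+1}$ move by translation modulo one. At some time in the interval, $x_m-y_i\in(-\epsilon,0)+\mathbb Z$ for all $m\in G_{i+1}$. Lemma 1 gives $x_m-y_i\ge-1$, and hence $x_m>y_i-\epsilon$. ∎

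**Proof of Theorem 3.** Put $x^k=\lambda^k/(\alpha\eta)$. Replace $c$ by $c/\alpha$ and $a$ by $a/\alpha$, and redefine $s$, $\Lambda$ and $\bar a$ accordingly. Then

$$0\le x^{k+1}\le[x^k+c-\mathbf 1_{J_k}]_+.$$

Order the thresholds decreasingly and restrict time to an arbitrary finite horizon. Over this horizon, define

$$W=\max_{k,m}[x_m^k-\bar a]_+,\qquad n_0=\lceil N(W+1)\rceil,\qquad n=n_0+N,\qquad B=\bar a+2\Lambda.$$

*Step 1: at most $n$ entries of any $x^t$ exceed $B$.* We may assume that $M>n_0$ and $\theta_t>B$. Put $\sigma_0=c_{n_0+1}$ and

$$F(\sigma)=s+\sum_m\min\{c_m,\sigma\},\qquad f(\tau)=\bar a+\max_{0\le\sigma\le\sigma_0}\Big\{2\ln\frac{F(\sigma)}s-\sigma\tau\Big\}.$$

Since $F\le N$, we have $\bar a\le f\le B$. Choose $\tau$, $k_0$, $h$, $\sigma$ and $\ell_k$ from $f$ as in Lemma 2, so that (5) holds.

Suppose that $\sigma<\sigma_0$. Then $\nu=\#\{m:c_m>\sigma\}>n_0$, and the optimality of $\sigma$ gives $2\nu\le\tau F(\sigma)$. If zone $m$ is served $j\ge1$ times in $(k_0,t]$, the last time at $k$, then

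$$\ell_k<x_m^k\le x_m^{k_0}+c_m(k-k_0)-(j-1).$$

Hence $j<1+(x_m^{k_0}-h)+\tau[c_m-\sigma]_+$. On $J_{k_0}$ we have $x_m^{k_0}-h\le W$. Elsewhere $x_m^{k_0}\le h$, so $j\ge1$ forces $c_m>\sigma$. Summing over the zones,

$$N\tau\le N(W+1)+\nu+\tau\sum_m[c_m-\sigma]_+.$$

Since $N-\sum_m[c_m-\sigma]_+=F(\sigma)$, this gives $\tau F(\sigma)\le n_0+\nu<2\nu$, a contradiction.

Thus $\sigma=\sigma_0$. Every $m>n_0$ outside $J_{k_0}$ then has $x_m^t\le h+\sigma_0\tau\le B$, which proves Step 1.

*Step 2: the remaining entries.* Put $\varphi=\varphi_s$, $w=3+\ln(n/s)$ and $z^k=x^k-(B+w)\mathbf 1$. Define $\psi(K)=\varphi(N)-\varphi(|K-N|)$ for $K\le N+n$, and continue $\psi$ with slope $-w$. By Lemma 4, all increments of $\psi$ are at least $-w$. Hence $\Sigma_K(z^0)\le-wK\le\psi(K)$.

Suppose that the bounds $\Sigma_K(z^k)\le\psi(K)$ first fail at time $t+1$, and take the least such $K$. The $K$ largest entries of $z^{t+1}$ exceed $-w$, so those of $x^{t+1}$ exceed $B$. By Step 1, $K\le n$.

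Apply Lemma 3 to these entries, noting that $q\le K\le n$. With $u=\max\{p,q\}$ and $v=\min\{p,q\}$, we have $\xi\le\min\{v,u-s\}$ and $u-v=|K-N|$. By (8) and Lemma 4,

$$\psi(K)<\varphi(N)-\frac{u\,\varphi(u)}{u+v}+\min\{v,u-s\}\le\psi(K),$$

which is impossible.

The bound for $K=1$, together with $n\le N(W+3)$, now gives

$$W\le2\Lambda+w+\psi(1)\le4\Lambda+6+\ln(W+3).$$

As $\ln(W+3)\le W/5+2$, we obtain $W\le5\Lambda+10$ on every horizon. Therefore $H\le\alpha(5\Lambda+11)\le5\Lambda+11$. For the last assertion, $\|c\|_1\le N-1$ and $T_0\ge2ND$ give $\alpha N-\|c\|_1\ge1/2$ in the original units. ∎

## References

M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. *SPAA*, 2003.

L. Agorio, S. Van Alen, M. Calvo-Fullana, S. Paternain, and J. A. Bazerque. Multi-agent assignment via state augmented reinforcement learning. *L4DC*, 2024. arXiv:2406.01782.

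L. Agorio, S. Van Alen, S. Paternain, M. Calvo-Fullana, and J. A. Bazerque. Cooperative multi-agent assignment over stochastic graphs via constrained reinforcement learning. arXiv:2502.20462, 2025.

S. K. Baruah, N. K. Cohen, C. G. Plaxton, and D. A. Varvel. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15:600–625, 1996.

M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. *STOC*, 2019.

D. Bilò, L. Gualà, S. Leucci, G. Proietti, and G. Scornavacca. Cutting bamboo down to size. *Theoretical Computer Science*, 2022.

M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. arXiv:2102.11941, 2021.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

H. R. Gail, G. A. Grover, R. Guérin, S. L. Hantler, Z. Rosberg, and M. Sidi. Buffer size requirements under longest queue first. *Performance Evaluation*, 18:133–140, 1993.

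K. Jasińska, J. Kuszmaul, and G. Lee. The semi-oblivious cup game: An imperfect information setting. arXiv:2602.18610, 2026.

J. Kuszmaul. Bamboo trimming revisited: Simple algorithms can do well too. *SPAA*, 2022.

W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. *SODA*, 2020.

C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20:46–61, 1973.
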